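# Sharp Worst-Case Size of Barrier Functions for Reach-Avoid Verification of Lipschitz SDEs with Small Elliptic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how large a barrier function must be to certify an infinite-horizon reach-avoid probability of a stochastic differential equation (SDE) $dX=b\,dt+\sqrt\lambda\,\sigma\,dW$. We fix a dimension $n\ge2$ and bounded safe and target sets with $C^{2,\gamma}$ boundaries. The drift is bounded by one and 1-Lipschitz, and $\sigma\sigma^\top$ is Lipschitz and uniformly elliptic with fixed constants. Xue recently proved that a polynomial barrier function exists whenever the probability exceeds the threshold by some $\delta>0$. We first show that degree $O(\lambda^{-(n+1)/2}/\delta)$ suffices for $\lambda\le1$, although the mean exit time can be exponential in $1/\lambda$. We then show that, for small $\lambda$ and $\delta$, this order is necessary in the worst case, even for additive noise and polynomial gradient drifts of unrestricted degree. The lower bound depends on the template only through a Vapnik–Chervonenkis dimension. In the worst case, linear templates need $\Omega(\lambda^{-n(n+1)/2}\delta^{-n})$ basis functions, so polynomials are optimal among them up to a constant factor. Rational functions need the same order of degree as polynomials, and tanh networks need $\Omega(\lambda^{-n(n+1)/8}\delta^{-n/4})$ weights.

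## I. Introduction

Reach-avoid verification asks for a guaranteed lower bound on the probability that a stochastic system reaches a target before it leaves a safe set. Barrier-function-based methods obtain such a bound from a function that satisfies a few inequalities. In practice, this function is sought in a template, such as the polynomials of a given degree or the neural networks of a given size.

For uniformly elliptic SDEs with Lipschitz coefficients, Xue [1] showed that a polynomial barrier function exists whenever the specification holds strictly. The proof uses a density theorem and gives no degree. Quantifying that proof directly gives little when the noise is small. A uniform error in the generator inequality is paid for during the whole lifetime of the process, and the mean lifetime can be exponential in the inverse ellipticity constant.

In this paper, we determine how far the theorem of [1] can be strengthened for Lipschitz coefficients. Let $\lambda$ be the ellipticity constant and $\delta$ the verification margin. The dimension $n\ge2$, the sets, and the bounds on $b$ and $\sigma\sigma^\top$ are fixed as in Assumptions 1 and 2. Our contributions are as follows.

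1. We construct polynomial barrier functions of degree $O(\lambda^{-(n+1)/2}/\delta)$ (Theorem 1). No assumption is made on the attractors of the drift.
2. For every admissible pair of safe and target sets and all small $\lambda,\delta$, we construct systems that require this degree. The same construction gives a lower bound for arbitrary $C^2$ templates (Theorem 2).

Thus the degree itself depends exponentially on the dimension, and the exponent of $1/\lambda$ in the number of coefficients is quadratic in $n$.

### Related Work

Stochastic barrier certificates were developed in [2]. Recent converse theorems treat discrete-time reach-avoid verification [3], almost sure reachability [4], and finite-horizon safety [5]. Like [1], they are existence results.

Two quantitative works are closest to ours. Schlosser, Tacchi and Lazarev [6] give an algebraic convergence rate for the sum-of-squares (SOS) hierarchy for the exit location of a fixed polynomial diffusion. They also control the SOS multipliers, which we do not. Zhao, Zhao and Gan [7] show that polynomial Lyapunov functions of deterministic systems can require degree exponential in a Lipschitz-to-decay ratio. We know of no earlier matching bounds in the noise level for stochastic barrier functions.

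Our proofs borrow several ideas. The upper bound is motivated by perturbation bounds for Markov chains that depend on the number of states and not on the mixing time [8], [9]. It uses a level-set argument in the manner of Talenti [10], and mollification of subsolutions as in Krylov [11]. The lower bound uses a curve with graded gaps, reminiscent of Whitney's example [12], and sign counting as in Warren [13].

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and for Lebesgue measure, $\|\cdot\|_\infty$ for the maximum norm of a vector, and $Hv$ for the Hessian of $v$. Also $t_+=\max\{t,0\}$ and $\operatorname{osc}f=\sup f-\inf f$. Positive constants $c,C$ may change from line to line. They depend only on $n$, the safe and target sets, the constant $\Lambda$ below and, in Sections IV and V, an integer $k$.

Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V applies them to common templates, and Section VI concludes.

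## II. Preliminaries

In this section, we state the assumptions, the barrier-like condition, and the standard estimates used later. We consider
$$dX_t=b(X_t)\,dt+\sqrt\lambda\,\sigma(X_t)\,dW_t,\qquad 0<\lambda\le1, \tag{1}$$
with locally Lipschitz coefficients. With $a=\sigma\sigma^\top$, the generator is
$$\mathcal Lv=b\cdot\nabla v+\tfrac\lambda2\operatorname{tr}(a\,Hv).$$

**Assumption 1.** The dimension is $n\ge2$. The safe set $\mathcal X$ is open and bounded, and the target $\mathcal X_r\subset\mathcal X$ is compact with nonempty interior. The set $\mathcal D=\mathcal X\setminus\mathcal X_r$ has the $C^{2,\gamma}$ boundary $\partial\mathcal X\cup\partial\mathcal X_r$, where $0<\gamma<1$, and lies locally on one side of it. The initial set $\mathcal X_0\subset\mathcal D$ is compact.

**Assumption 2.** On $\overline{\mathcal D}$ we have $|b|\le1$, $\operatorname{Lip}b\le1$, $I\preceq a\preceq\Lambda I$ and $\operatorname{Lip}a\le\Lambda$.

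After a linear change of time, every system covered by [1] satisfies Assumption 2 for some $\lambda$ and $\Lambda$. Using Kirszbraun's theorem and projection onto convex sets, we extend $b$ and $a$ to $\mathbb R^n$ with the same bounds.

Let $\tau$ be the exit time from $\mathcal D$ and let $g=\mathbf 1_{\mathcal X_r}$. The reach-avoid probability is $u(x)=\mathbb P_{\rm RA}(x)=\mathbb E_xg(X_\tau)$. It is the $C^{2,\gamma}(\overline{\mathcal D})$ solution of $\mathcal Lu=0$ with $u=g$ on $\partial\mathcal D$.

Following [1], we call $v\in C^2(\overline{\mathcal D})$ a *barrier function* for the threshold $\epsilon\in(0,1)$ if, for some $\alpha>0$ and $\beta\ge0$,
$$\begin{cases}
v\ge\epsilon+\frac\beta\alpha(\epsilon-1)&\text{on }\mathcal X_0,\\
\mathcal Lv-\alpha v\ge\beta&\text{on }\overline{\mathcal D},\\
v\le1&\text{on }\partial\mathcal X_r,\\
\alpha v+\beta\le0&\text{on }\partial\mathcal X.
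\end{cases}\tag{2}$$
Such a function certifies $u\ge\epsilon$ on $\mathcal X_0$. Replacing $v$ by $(\alpha v+\beta)/(\alpha+\beta)$ reduces (2) to the case $\beta=0$.

**Problem 1.** Fix $\mathcal X$, $\mathcal X_r$ and $\Lambda\ge1$. Find the least $d^*(\lambda,\delta)$ such that a polynomial barrier function of degree at most $d^*(\lambda,\delta)$ exists whenever Assumptions 1 and 2 hold and $u\ge\epsilon+\delta$ on $\mathcal X_0$.

Define $Gf(x)=\mathbb E_x\int_0^\tau f(X_t)\,dt$. For Lipschitz $f$, this is the $C^{2,\gamma}(\overline{\mathcal D})$ solution of $\mathcal LGf=-f$ that vanishes on $\partial\mathcal D$. Dynkin's formula gives
$$G(\mathcal L\psi)\le\operatorname{osc}\psi\quad\text{for }\psi\in C^2(\overline{\mathcal D}),\qquad G1\le e^{C/\lambda}. \tag{3}$$
For the second bound, take $\psi=\exp(4(x_1-\min_{\overline{\mathcal D}}x_1)/\lambda)$, which satisfies $\mathcal L\psi\ge1$.

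We write $\mathcal N_w=|\nabla w|+\lambda|Hw|$ and $\|f\|_A=\sup_A|f|+\lambda\operatorname{Lip}_Af$.

**Proposition 1.** *Let Assumptions 1 and 2 hold. Let $f$ be Lipschitz, $\mathcal Lw=f$ in $\mathcal D$, and $w=g$ on $\partial\mathcal D$.*

*(i) If $|w|\le1$, then $\mathcal N_w\le C(\lambda^{-1}+\|f\|_{\mathcal D})$.*

*(ii) If $B=B(x,\lambda)\subset\mathcal D$, then $\mathcal N_w(x)\le C\big(\lambda^{-n}\int_B|\nabla w|+\|f\|_B\big)$.*

*(iii) The transition density of the unstopped process satisfies $p_\lambda(x,y)\ge c\lambda^{-n}$ for $|x-y|\le3\lambda$.*

Dividing space and time by $\lambda$ makes the ellipticity, coefficient and boundary bounds independent of $\lambda$. Then (i) is given by the local interior and boundary Schauder estimates [14, Ch. 6]. For (ii), subtract the mean of $w$ on $B$ and also use the local maximum principle [14, Thm. 9.20] and Poincaré's inequality. Part (iii) is Aronson's lower bound [15].

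## III. Sufficient Degree of Polynomial Barrier Functions

In this section, Assumptions 1 and 2 hold and
$$S:=\lambda^{-(n+1)/2}.$$
We construct a function $w$ close to $u$ for which $\mathcal Lw$ is at least $c\delta/S$ times the *local* size of its derivatives. This relative margin survives polynomial smoothing, even where the derivatives are exponentially small.

We begin with a volume estimate for level sets.

**Lemma 1.** *Let $V\in C^2(\overline{\mathcal D})$ satisfy $V\ge0$ and $\mathcal LV\le V$. Suppose that $y>0$, $\min V\le y$, and $V>2y$ on $\partial\mathcal D$. Then $|\{y<V<2y\}|\ge c\lambda^{n/2}$.*

*Proof.* For $0\le s<t\le2y$, set
$$\mu(t)=|\{V<t\}|,\qquad E(s,t)=\int_{\{s<V<t\}}|\nabla V|^2.$$
Let $\varphi(r)=\min\{(t-r)_+,t-s\}$ and $\Phi(r)=\int_r^\infty\varphi$. Both $\varphi(V)$ and $\Phi(V)$ have compact support in $\mathcal D$, and $\Phi(V)\le t(t-s)$.

Multiply $\mathcal LV\le V$ by $\varphi(V)$ and integrate by parts. The drift term equals $\int\Phi(V)\operatorname{div}b$. Since $\operatorname{div}b$ and $\nabla a$ are bounded,
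$$\lambda E(s,t)\le C(t-s)\Big(t\mu(t)+\lambda\sqrt{\mu(t)E(0,t)}\Big).$$
The case $s=0$ gives $E(0,t)\le Ct^2\mu(t)/\lambda$. Substituting this back yields $\lambda E(s,t)\le C(t-s)t\mu(t)$.

The Sobolev inequality $\|\varphi(V)\|_{L^{n/(n-1)}}\le C\|\nabla(\varphi(V))\|_{L^1}$ and Cauchy–Schwarz give
$$(t-s)^2\mu(s)^{2-2/n}\le C\big(\mu(t)-\mu(s)\big)E(s,t).$$
For $s>y$ we have $\mu(s)>0$. Letting $t\downarrow s$, we get $(\mu^{2/n})'(s)\ge c\lambda/s$ almost everywhere on $(y,2y)$. As $\mu$ is monotone, $\mu(2y)^{2/n}\ge\mu(y+)^{2/n}+c\lambda$. Raising this to the power $n/2\ge1$ proves the claim. ∎

The next lemma replaces the exponential bound on $G1$ in our construction.

**Lemma 2.** *If $w\in C^{2,\gamma}(\overline{\mathcal D})$, $\mathcal Lw\ge0$, $|w|\le1$, and $w=g$ on $\partial\mathcal D$, then $G|\nabla w|\le CS$.*

*Proof.* Let $\zeta$ be an independent exponential time of mean one, and put $\mathcal Rf(x)=\mathbb E_xf(X_{\zeta\wedge\tau})$. For Lipschitz $f$, the function $\mathcal Rf$ belongs to $C^{2,\gamma}(\overline{\mathcal D})$, equals $f$ on $\partial\mathcal D$, and satisfies $\mathcal L\mathcal Rf=\mathcal Rf-f$.

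For $z\in\mathbb R$, let $V_z=\mathcal R|w-z|$. Then $\mathcal LV_z\le V_z$, and the triangle inequality gives
$$|V_z-V_{z'}|\le|z-z'|\le V_z+V_{z'}. \tag{4}$$
Put $y_j=2\cdot20^{-j}$. Let $J\ge0$ be the least integer with $y_J\sup G1\le1$. By (3), $J\le C/\lambda\le C\lambda^{-n/2}$.

Call $z$ *$j$-active* if $\min V_z\le y_j$. Let $n_j$ be the largest size of a family of $j$-active values with mutual distances at least $20y_j$.

**1. We first count the active values.** Fix such a family of size $n_j$, and write $y=y_j$. Discard the values within $8y$ of $0$ or $1$. There are at most two of them. Each remaining $z$ has two shells,
$$\{y<V_z<2y\}\quad\text{and}\quad\{4y<V_z<8y\}.$$
Each shell has volume at least $c\lambda^{n/2}$ by Lemma 1, and all shells are disjoint by (4). Hence $n_j\le C\lambda^{-n/2}$.

Let $\nu(x)=\min_zV_z(x)$. Say that $z$ *splits* if each of its shells contains a point with $\nu\le y/20$. By (4), these two points provide two $(j+1)$-active values whose distances from $z$ lie in $(0.95y,2.05y)$ and $(3.95y,8.05y)$. The values obtained from all splitting $z$ have mutual distances at least $y=20y_{j+1}$. So at most $n_{j+1}/2$ values split.

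If $z$ does not split, one of its shells lies in $Z_j=\{y_{j+1}<\nu<8y_j\}$. Therefore
$$n_j\le2+\tfrac12n_{j+1}+C\lambda^{-n/2}|Z_j|.$$
Each point lies in at most two of the sets $Z_j$. Summing over $j$ and using $n_{J+1}\le C\lambda^{-n/2}$, we obtain
$$\sum_{j=0}^Jn_j\le C\lambda^{-n/2}. \tag{5}$$

**2. We next prove two occupation estimates.** Let $f=(w-z)_+$. Both $w(X_{t\wedge\tau})$ and $f(X_{t\wedge\tau})$ are submartingales, so $\mathcal Rw\ge w$ and $\mathcal Rf\ge f$. Since $|w-z|=2f-(w-z)$,
$$(V_z-|w-z|)_+\le2(\mathcal Rf-f)=2\mathcal L\mathcal Rf.$$
By (3),
$$G\big[(V_z-|w-z|)_+\big]\le4. \tag{6}$$
For an interval $I$, choose $\Phi\in C^2(\mathbb R)$ with $\Phi''\ge\mathbf 1_I$ and $0\le\Phi'\le2|I|$. Then $\mathcal L\Phi(w)\ge\frac\lambda2|\nabla w|^2\mathbf 1_{\{w\in I\}}$, so
$$G\big[|\nabla w|^2\mathbf 1_{\{w\in I\}}\big]\le8|I|/\lambda. \tag{7}$$

**3. We combine the estimates.** Let $j(x)$ be the largest $j\le J$ with $V_{w(x)}(x)\le y_j$. It exists because $V_{w(x)}(x)\le2=y_0$. The value $w(x)$ is $j(x)$-active. By maximality of $n_j$, the $j$-active values are covered by $1600n_j$ intervals $I$ of length $y_j/40$. Thus the corresponding sets
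$$A_{j,I}=\{x: j(x)=j,\ w(x)\in I\}$$
cover $\mathcal D$.

Let $z$ be the midpoint of $I$. If $j<J$ and $x\in A_{j,I}$, then (4) gives
$$V_z(x)-|w(x)-z|\ge V_{w(x)}(x)-|I|>|I|.$$
By (6), $G\mathbf 1_{A_{j,I}}\le4/|I|$. For $j=J$, the same bound follows from the choice of $J$. Cauchy–Schwarz and (7) now give $G[|\nabla w|\mathbf 1_{A_{j,I}}]\le\sqrt{32/\lambda}$. Summing with (5) finishes the proof. ∎

We now obtain the relative margin from a fixed point.

**Lemma 3.** *There are constants $c_0,\kappa>0$ with the following property. For $\delta\in(0,1)$ and $\eta=c_0\delta/S$, there exist $w\in C^{2,\gamma}(\overline{\mathcal D})$ and $m:\mathbb R^n\to(0,\infty)$ such that:*

*(a) $\mathcal Lw=\eta m$ and $w\ge u-\delta/2$ on $\overline{\mathcal D}$, and $w=g$ on $\partial\mathcal D$;*

*(b) $m(y)\le e^{\kappa|x-y|/\lambda}m(x)$ for all $x,y$, $m\le C/\lambda$, and $\eta m\le1/\lambda$;*

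*(c) $m\ge c/\lambda$ within distance $\lambda$ of $\mathbb R^n\setminus\mathcal D$;*

*(d) $\mathcal N_w\le Cm$ on $\overline{\mathcal D}$.*

*Proof.* Chaining Proposition 1(iii) gives $p_{i\lambda}(x,y)\ge c^i\lambda^{-n}$ for $|x-y|\le i\lambda$. Hence, for a suitable $\kappa$,
$$\omega(x-y):=\lambda^{-n}e^{-\kappa|x-y|/\lambda}\le C\sum_{i\ge1}2^{-i}p_{i\lambda}(x,y). \tag{8}$$
By Proposition 1(i) and Lemma 2, there is a constant $A$ such that $\mathcal N_w\le A/\lambda$ and $G|\nabla w|\le AS$ for every $w$ as in Lemma 2 with $\|\mathcal Lw\|_{\mathcal D}\le(1+\kappa)/\lambda$. Consider the nonempty closed convex set
$$\mathcal C=\{F\in C(\overline{\mathcal D}):0\le F\le A/\lambda,\ GF\le AS\}.$$
Extend $F\in\mathcal C$ by the value $A/\lambda$ outside $\overline{\mathcal D}$, and put
$$m=\omega*F,\qquad w=u-\eta Gm.$$
The first two bounds in (b) are immediate. Part (c) holds because, at the points $x$ in question, $|B(x,2\lambda)\setminus\overline{\mathcal D}|\ge c\lambda^n$.

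By (8) and the Markov property,
$$Gm(x)\le C\sum_{i\ge1}2^{-i}\,\mathbb E_x\int_{i\lambda}^{\tau+i\lambda}F(X_t)\,dt\le C\sum_{i\ge1}2^{-i}(AS+iA)\le CS.$$
Choose $c_0\le1$ so small that $\eta Gm\le\delta/2$ and $\eta m\le1/\lambda$. Then (a) and (b) hold, $|w|\le1$, and $\|\eta m\|_{\mathcal D}\le(1+\kappa)/\lambda$. Consequently $|\nabla w|\in\mathcal C$.

The map $F\mapsto w$ is affine and continuous from $C(\overline{\mathcal D})$ to $C^{2,\gamma}(\overline{\mathcal D})$. So $F\mapsto|\nabla w|$ is a continuous compact self-map of $\mathcal C$. Schauder's fixed point theorem gives $F$ with $F=|\nabla w|$ on $\overline{\mathcal D}$.

It remains to check (d) for this $F$. If $B(x,\lambda)\subset\mathcal D$, use Proposition 1(ii), part (b), and $\lambda^{-n}\int_{B(x,\lambda)}F\le e^\kappa m(x)$. Otherwise, use (c) and $\mathcal N_w\le A/\lambda$. ∎

The weight $m$ can vary exponentially, so we need a polynomial kernel with exponential tails. The following lemma is proved in the Appendix.

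**Lemma 4.** *Fix $\rho,\kappa_1>0$ and let $Q=[-\rho,\rho]^n$. For $0<h\le\lambda\le1$, there is a polynomial $K\ge0$ of degree at most $C(h^{-1}+\lambda^{-3/2})$ with*
$$\int_QK=1,\qquad\int_Q|z|e^{\kappa_1|z|/\lambda}K(z)\,dz\le Ch.$$
*Here $C$ depends only on $n,\rho,\kappa_1$.*

We can now prove the upper bound.

**Theorem 1.** *Under Assumptions 1 and 2, let $\delta\in(0,1)$ and suppose that $\mathbb P_{\rm RA}\ge\epsilon+\delta$ on $\mathcal X_0$. Then a polynomial of degree at most*
$$C\lambda^{-(n+1)/2}/\delta$$
*satisfies all inequalities in (2) strictly, with $\beta=0$ and some $\alpha>0$.*

*Proof.* Take $w,m,\eta$ from Lemma 3.

**1. We first extend $w$.** Let $t(y)=\operatorname{dist}(y,\overline{\mathcal D})$. Fix $t_0>0$ such that $t$ is $C^2$, with bounded Hessian, on the collar $\{0<t<2t_0\}$. On this collar, set
$$w=g+e^{Bt/\lambda}-1.$$
For a large constant $B$,
$$\mathcal Lw=\frac B\lambda e^{Bt/\lambda}\Big(\frac B2\nabla t^\top a\nabla t+\mathcal Lt\Big)\ge\frac1\lambda\ge\eta m.$$
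By Lemma 3(b) and (d), we may also take $B\ge\lambda\sup_{\mathcal D}|\nabla w|$. The extension is continuous, and its outward normal derivative jumps upward across $\partial\mathcal D$. Hence the singular part of its distributional Hessian is positive semidefinite.

Multiply $w$ by a fixed smooth cutoff that equals one on $\{t\le t_0\}$ and is supported in $\{t<2t_0\}$. Call the result $\widetilde w$. Outside $\overline{\mathcal D}$ we have $\mathcal N_{\widetilde w}\le C\lambda^{-1}e^{Bt/\lambda}$. For $x\in\overline{\mathcal D}$ we have $t(y)\le|x-y|$, so Lemma 3 gives, for almost every $y$,
$$\mathcal N_{\widetilde w}(y)\le Cm(x)e^{\kappa_1|x-y|/\lambda},\qquad\kappa_1=\kappa+B. \tag{9}$$

**2. We next freeze the coefficients.** For $x\in\overline{\mathcal D}$, let $\mathcal L_x$ be the generator with constant coefficients $a(x),b(x)$. Almost everywhere on $\{t\le t_0\}$,
$$\mathcal L_x\widetilde w(y)\ge\eta m(y)-C|x-y|\,\mathcal N_{\widetilde w}(y).$$
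On $\{t>t_0\}$, the same holds without the term $\eta m(y)$, because $|x-y|>t_0$ there. The singular part is nonnegative. Thus, as measures in $y$,
$$\mathcal L_x\widetilde w\ge m(x)\Big(c\eta\,\mathbf 1_{\{|x-y|\le t_0\lambda\}}-C|x-y|e^{\kappa_1|x-y|/\lambda}\Big). \tag{10}$$

**3. We finally smooth.** Choose $Q$ to contain $\overline{\mathcal D}-\operatorname{supp}\widetilde w$. Take $K$ from Lemma 4 with $h=c'\eta$, where $c'$ is a small constant. Then $p=K*\widetilde w$ is a polynomial of degree at most $C(h^{-1}+\lambda^{-3/2})\le CS/\delta$.

By Markov's inequality, $K$ has mass at least $1-Ch/\lambda\ge1/2$ on $Q\cap\{|z|\le t_0\lambda\}$. For $x\in\overline{\mathcal D}$ and small $c'$, (10) and (9) give
$$\mathcal Lp(x)=(K*\mathcal L_x\widetilde w)(x)\ge m(x)(c\eta-Ch)>0,$$
$$|p(x)-w(x)|\le Cm(x)h\le Ch/\lambda<\delta/4.$$
So $v=p-\delta/4$ satisfies $v<g$ on $\partial\mathcal D$ and $v>u-\delta\ge\epsilon$ on $\mathcal X_0$. By compactness, $\mathcal Lv>\alpha v$ on $\overline{\mathcal D}$ for all small $\alpha>0$. ∎

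## IV. Necessary Size of Barrier Templates

In this section, we show that Theorem 1 cannot be improved. We confine the process to a long corridor and show that every barrier function must nearly solve the generator equation there. We then add small ripples to the drift that no small template can follow.

A *template* is any set $\mathcal V\subset C^2(\overline{\mathcal D})$. Let $\operatorname{vc}(\mathcal V)$ be the Vapnik–Chervonenkis dimension of the family of sets
$$\{(x,\xi)\in\mathcal D\times\mathbb R^n:\Delta v(x)+\xi\cdot\nabla v(x)>0\},\qquad v\in\mathcal V.$$
This number is unchanged by rigid motions and dilations of the state space. If $\mathcal V$ is a linear space, then $\operatorname{vc}(\mathcal V)\le\dim\mathcal V$ [16, Ch. 3].

Take a closest pair of points of $\partial\mathcal X$ and $\mathcal X_r$, and let $2r_0$ be their distance. Choose coordinates in which their midpoint is the origin and the point of $\mathcal X_r$ is a positive multiple of $(1,\dots,1)$. Then $B(0,r_0)\subset\mathcal D$.

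For a large parameter $R$, we work on $\Omega=R\mathcal D$ and put $N=R^n$. In this section, $g$ is the indicator of $R\mathcal X_r$.

### A. A Long Corridor

**Lemma 5.** *Under Assumption 1 and for large $R$, there are a polygonal path $\Gamma\subset\overline\Omega$ from $R\,\partial\mathcal X$ to $R\,\partial\mathcal X_r$ and smooth functions $U_0,f$ on $\mathbb R^n$ such that:*

*(a) $\Gamma$ has length at most $CN$, and length at most $C$ inside any unit ball;*

*(b) $U_0=0$ within distance one of $\Gamma$, and each derivative of $U_0$ of positive order is bounded independently of $R$;*

*(c) $f=g$ on $\partial\Omega$, and $\int_\Omega e^{-U_0}|\nabla f|^2\le C/N$.*

*Proof.* Let $\ell$ be the largest integer with $3^{\ell+1}\sqrt n\le r_0R$, and put $N'=3^{n\ell}$. Then $cN\le N'\le CN$.

Number the grid $\{0,\dots,3^\ell-1\}^n$ from $0$ to $N'-1$ along Peano's curve. This curve visits the $3^n$ subcubes in serpentine order and follows a reflected copy of the previous curve in each. It runs from the origin to the opposite corner through neighboring points. The points of each triadic subcube receive consecutive numbers.

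Stretch every coordinate by the map $s$ defined by
$$s(0)=0,\qquad s(j)-s(j-1)=1+\max\{i:3^i\text{ divides }j\}.$$
Since $s(j)\le3j/2$, the stretched polygon lies in $B(0,r_0R/2)$. At most $N'3^{-ni}$ of its edges are longer than $i$, because such an edge joins different triadic cubes of side $3^i$. Hence its length is at most $2N'$.

Join the two ends of the polygon, along the diagonal, to the dilated closest pair. This defines $\Gamma$. The edges of the polygon are distinct edges of a product grid with spacing at least one, so (a) holds.

Let $\Gamma^*=\Gamma\cup(\mathbb R^n\setminus\Omega)$, and define a label $\iota$ on $\Gamma^*$ as follows. On the polygon, $\iota$ interpolates the numbering linearly. It equals $0$ on the first segment and outside $R\mathcal X$. It equals $N'-1$ on the last segment and on $R\mathcal X_r$. We claim that
$$|\iota(p)-\iota(p')|\le C\,3^{n|p-p'|}\qquad\text{for }p,p'\in\Gamma^*. \tag{11}$$

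Two vertices at distance $r$ come from a common triadic cube of side $3^{\lfloor r\rfloor}$, which proves (11) for vertices. The distance between two edges is attained at vertices, which proves it on the polygon. If $p$ is on a connecting segment and $p'$ is on the polygon, replace $p$ by the corner where the segment ends. This keeps its label and does not increase $|p-p'|$. All remaining pairs have equal labels or are at distance at least $cR$. This proves (11).

Let $d(y)=\operatorname{dist}(y,\Gamma^*)$, and let $\pi(y)$ be a measurably chosen nearest point. With a smooth probability density $\vartheta$ supported in the unit ball, set
$$U_0=5n\,\vartheta*(d-2)_+,\qquad f=\frac{\vartheta*(\iota\circ\pi)}{N'-1}.$$
Then (b) holds, $U_0\ge5n(d-3)$, and $f=g$ on $\partial\Omega$ for large $R$.

If $|y-y'|\le1$, then $|\pi(y)-\pi(y')|\le2d(y)+2$. By (11), $|\nabla f|\le C\,9^{nd}/N$. Since $81<e^5$, we get $e^{-U_0}|\nabla f|^2\le C/N^2$. As $|\Omega|\le CN$, part (c) follows. ∎

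### B. Near Equality for Barrier Functions

Let $U_1$ be any smooth function with $|U_1|,|\nabla U_1|\le1$ on $\overline\Omega$. Put $U=U_0+U_1$, and consider the reach-avoid problem on $\Omega$ with generator
$$\mathcal A=\Delta-\nabla U\cdot\nabla=e^U\operatorname{div}(e^{-U}\nabla\,\cdot\,).$$
We again denote its reach-avoid probability by $u$.

**Lemma 6.** *There are constants $c_1,C_1,\delta_0>0$, independent of $R$ and $U_1$, and a point $y_0\in\Omega$ with $u(y_0)=1/2$, such that the following holds. Let $0<\delta\le\delta_0$, and let $v$ be a barrier function for the initial set $\{y_0\}$ and the threshold $1/2-\delta$. Then the set*
$$E_v=\Big\{y\in\Omega:|\Delta v-\nabla U_1\cdot\nabla v|<\frac{C_1\delta}N\|\nabla v\|_\infty\Big\}$$
*has volume at least $c_1N$.*

*Proof.* Normalizing to $\beta=0$ does not change $E_v$, so we assume $\beta=0$.

**1. We first select a part of the corridor.** The Dirichlet principle and Lemma 5(c) give
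$$\int_\Omega e^{-U}|\nabla u|^2\le C/N. \tag{12}$$
Extend $u$ by $g$ outside $\Omega$. Since $\nabla U$ is bounded, the local $W^{2,p}$ estimates [14, Thms. 9.11 and 9.13] show that $u$ is $C$-Lipschitz.

Choose a subarc $\Gamma_0$ of $\Gamma$ on which $1/2\le u\le3/4$, starting at a point $y_0$ with $u=1/2$ and ending where $u=3/4$. Fix a constant $r\in(0,1)$ with $r\operatorname{Lip}u\le1/16$. For $|z|\le r$, the translate $\Gamma_0+z$ lies in $\{7/16\le u\le13/16\}\subset\Omega$. The value of $u$ at its end exceeds the value at its start by at least $1/8$. Also $U_0$ vanishes near this translate.

**2. We next bound the defect of $v$.** Mollifying $\max\{t,\delta\}$ gives a smooth convex nondecreasing $\Phi$ with $\Phi(t)=\delta$ for $t\le0$ and $\Phi(t)=t$ for $t\ge2\delta$. By (2), $\mathcal A\Phi(v)\ge\alpha v\,\Phi'(v)\ge0$. Therefore
$$\psi=u+2\delta-\Phi(v)$$
satisfies $\mathcal A\psi\le0$ and $\psi(y_0)\le3\delta$. We have $\psi\ge\delta$ on $\partial\Omega$, and hence on $\overline\Omega$. By the weak Harnack inequality [14, Thm. 8.18], the mean of $\psi$ over $B(y_0,r/2)$ is at most $C\delta$.

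Let $\phi=u(1-u)$, which vanishes on $\partial\Omega$. Integration by parts gives
$$\int_\Omega e^{-U}\phi^2\frac{|\mathcal A\psi|}\psi=\int_\Omega e^{-U}\big(2\phi\nabla\phi\cdot\nabla\log\psi-\phi^2|\nabla\log\psi|^2\big).$$
Young's inequality, $|\nabla\phi|\le|\nabla u|$ and (12) now yield
$$\int_\Omega e^{-U}\phi^2\Big(\frac{|\mathcal A\psi|}\psi+\frac12|\nabla\log\psi|^2\Big)\le\frac CN. \tag{13}$$

**3. We restrict these bounds to arcs.** On the translates of $\Gamma_0$ we have $e^{-U}\phi^2\ge c$. Apply Fubini's theorem, Lemma 5(a) and Markov's inequality to (12), (13) and the mean bound on $\psi$. For all $z$ in a subset of $B(0,r/2)$ of at least half its volume, we get
$$\psi(y_0+z)\le C\delta,\qquad\int_{\Gamma_0+z}\Big(|\nabla u|^2+|\nabla\log\psi|^2+\frac{|\mathcal A\psi|}\psi\Big)ds\le\frac CN.$$

Fix such a $z$. The arc has length at most $CN$, so $\log\psi$ oscillates by at most $C$ on it. Thus $\psi\le C\delta$ on the whole arc. For small $\delta_0$, this forces $\Phi(v)>2\delta$ there, and so $v=u+2\delta-\psi$ near the arc. It follows that, along the arc,
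$$\int|\nabla v|\,ds\ge\frac1{16},\qquad\int|\nabla v|^2\,ds\le\frac CN,\qquad\int|\mathcal Av|\,ds\le\frac{C\delta}N.$$

For a small $c$, the points with $|\nabla v|<c/N$ contribute at most $1/32$ to the first integral. By Cauchy–Schwarz and the second bound, the remaining points have total length at least $c'N$. By the third bound, $|\mathcal Av|\le C'\delta/N^2$ outside a set of length $c'N/2$, if $C'$ is large.

On the arc, $\mathcal Av=\Delta v-\nabla U_1\cdot\nabla v$. So for large $C_1$, the arc meets $E_v$ in length at least $c'N/2$. Integrating over $z$ and using Lemma 5(a) again gives $|E_v|\ge c_1N$. ∎

### C. The Lower Bound

We allow the drift any fixed number $k$ of bounded derivatives. The case $k=1$ corresponds to Theorem 1.

**Theorem 2.** *Let $\mathcal X,\mathcal X_r$ satisfy Assumption 1, and let $k\ge1$ be an integer. There are $c,\lambda_0,\delta_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and $0<\delta\le\delta_0$, and let $\mathcal V$ be a template with*
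$$\operatorname{vc}(\mathcal V)\le c\,\big(\lambda^{-(n+k)/(k+1)}/\delta\big)^{n/k}. \tag{14}$$
*Then there are a polynomial gradient field $b$ and a point $x_0\in\mathcal D$ such that, for system (1) with $\sigma=I$:*

*(a) $b$ and its derivatives up to order $k$ have norm at most one on a ball containing $\overline{\mathcal X}$;*

*(b) $\mathbb P_{\rm RA}(x_0)=1/2$;*

*(c) no $v\in\mathcal V$ satisfies (2) with $\mathcal X_0=\{x_0\}$ and $\epsilon=1/2-\delta$, for any $\alpha>0$ and $\beta\ge0$.*

*Proof.* Let $R=c_2\lambda^{-1/(k+1)}$, and transfer $\mathcal V$ to $\Omega$. The constant $c_2$ is fixed in Step 3, and the constants $C_2,\theta,q$ below do not depend on it. We then choose $\lambda_0$ so small that $R$ is as large as needed.

**1. We first define the ripples.** A tiling by cubes of side $h\le1$ has $M$ tiles meeting $\Omega$, where $cN\le Mh^n\le C_2N$. Fix $\theta\in(0,1)$ with $3\theta C_2<c_1$, and an integer $q$ with $q^\theta\ge8$. Define $h$ by
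$$h^k=6qC_1\delta/N.$$
Then $M\ge c(R^{n+k}/\delta)^{n/k}$. So a small constant in (14) makes $\operatorname{vc}(\mathcal V)/M$ as small as we wish.

Let $y_1,\dots,y_M$ be the centers of the tiles. Fix a smooth $\chi$, supported in $(-\frac12,\frac12)^n$, that equals one on an open cube $Q_\theta$ of volume $1-\theta$. Choose $\xi_1,\dots,\xi_M$ independently and uniformly from $\Xi=\{1/q,2/q,\dots,1\}^n$, and set
$$U_\xi(y)=h^k\sum_{j=1}^M\chi\Big(\frac{y-y_j}h\Big)\,\xi_j\cdot(y-y_j).$$
Its derivatives of order $i$, for $0\le i\le k+1$, are bounded by $Ch^{k+1-i}$. On $y_j+hQ_\theta$ we have $\nabla U_\xi=h^k\xi_j$.

**2. We show that the template misses most ripples.** Consider the inequality
$$|\Delta v(y)-h^k\xi\cdot\nabla v(y)|<\frac{h^k}{3q}\|\nabla v(y)\|_\infty,\qquad y\in\Omega. \tag{15}$$
Say that $\xi\in\Xi$ *fits $v$ at $y$* if $y\in\Omega$ and some, but not all, of the $2n$ numbers
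$$\Delta v(y)-h^k\Big(\xi\pm\frac{\mathbf e_i}{3q}\Big)\cdot\nabla v(y),\qquad i=1,\dots,n,$$
are positive. Inequality (15) implies that $\xi$ fits.

If $\xi$ fits, then $\nabla v(y)\ne0$ and (15) holds with $\le$. Let $i$ maximize $|\partial_iv(y)|$. Two vectors of $\Xi$ that differ only in coordinate $i$ cannot both fit. Hence at most a fraction $1/q$ of $\Xi$ fits $v$ at a given point.

Fix $z\in Q_\theta$. The set of pairs $(j,\xi)$ for which $\xi$ fits $v$ at $y_j+hz$ is determined by at most $T=2nq^nM$ tests of the kind that define $\operatorname{vc}(\mathcal V)$. By the Sauer–Shelah lemma [16, Ch. 3], the number of such sets, as $v$ ranges over $\mathcal V$, is at most
$$\sum_{i\le\operatorname{vc}(\mathcal V)}\binom Ti\le2^M,$$
provided $\operatorname{vc}(\mathcal V)/M$ is small. These sets do not depend on the random choice. Each contains at least $\theta M$ of the pairs $(j,\xi_j)$ with probability at most $2^Mq^{-\theta M}\le4^{-M}$.

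Let $Z(z)$ be the maximum, over $v\in\mathcal V$, of the number of $j$ for which (15) holds with $y=y_j+hz$ and $\xi=\xi_j$. The union bound gives
$$\mathbb EZ(z)\le\theta M+M2^{-M}\le2\theta M.$$
The function $Z$ is lower semicontinuous, so we can integrate over $z$. Fix a choice of the $\xi_j$ for which
$$\int_{Q_\theta}Z(z)\,dz\le2\theta M. \tag{16}$$

**3. We finally construct the system.** Approximate $U_0+U_\xi$ by a polynomial $U$ in $C^{k+1}$ on a ball containing $R\overline{\mathcal X}$. Put $U_1=U-U_0$. For large $R$ and a close enough approximation, the following hold on this ball:

- $|U_1|\le1$ and $|\nabla U_1|\le1$;
- the derivatives of $U$ of orders $1,\dots,k+1$ are bounded by $C$;
- $\sum_i|\partial_iU_1-\partial_iU_\xi|\le h^k/(6q)$.

Since $C_1\delta/N=h^k/(6q)$, every point of $E_v\cap(y_j+hQ_\theta)$ satisfies (15) with $\xi=\xi_j$. The rest of the tiles has volume $\theta Mh^n$. By (16), every $v\in\mathcal V$ therefore has
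$$|E_v|\le3\theta Mh^n<c_1N.$$
By Lemma 6, no such $v$ is a barrier function for $\{y_0\}$ and $1/2-\delta$.

Now set $x_0=y_0/R$ and
$$b(x)=-\frac{\lambda R}2(\nabla U)(Rx).$$
Under $y=Rx$, the generator $\mathcal L$ becomes $\frac{\lambda R^2}2\mathcal A$. This proves (b) and (c). The derivatives of $b$ of order $i\le k$ are bounded by $C\lambda R^{i+1}\le Cc_2^{k+1}$, so a small $c_2$ gives (a). ∎

## V. Illustrative Examples

In this section, we apply the theorems to common templates. Assumptions 1 and 2 hold, $\lambda$ and $\delta$ are small, and $k=1$ unless stated otherwise. All lower bounds are worst-case bounds, and the hard system may depend on the template.

**Example 1 (Polynomials and SOS programs).** The polynomials of degree at most $d$ have $\operatorname{vc}\le(d+1)^n$. Theorems 1 and 2 therefore solve Problem 1 up to constants:
$$c\,\frac{\lambda^{-(n+1)/2}}\delta\le d^*(\lambda,\delta)\le C\,\frac{\lambda^{-(n+1)/2}}\delta.$$
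For semialgebraic sets, the SOS program of [1] implies (2). On the systems of Theorem 2, it is therefore infeasible below the lower bound, whatever the discount $\alpha$ and the multiplier degrees.

If the drift must have $k$ derivatives bounded by one, the worst-case degree is still at least $c\lambda^{-(n+k)/(k(k+1))}\delta^{-1/k}$. For every fixed smoothness, the exponent grows linearly with $n$.

**Example 2 (Linear and rational templates).** Any linear span of $C^2$ functions, such as splines, radial basis functions or Fourier modes, needs dimension at least $c\lambda^{-n(n+1)/2}\delta^{-n}$. By Theorem 1, polynomials attain this order.

Now let $v=p/q$, where $p,q$ have degree at most $d$ and $q>0$ on $\overline{\mathcal D}$. Then $q^3(\Delta v+\xi\cdot\nabla v)$ is a cubic polynomial in the coefficients. Signs of polynomials of bounded degree in $P$ parameters form a class of Vapnik–Chervonenkis dimension $O(P)$ [16, Thm. 8.3]. So rational barrier functions also need degree $c\lambda^{-(n+1)/2}/\delta$.

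**Example 3 (Neural networks).** Consider a feedforward architecture with tanh or logistic activations and $P$ unshared weights and biases. Forward differentiation evaluates $\Delta v+\xi\cdot\nabla v$ with $O(P)$ arithmetic operations and exponentials. A test with $P$ parameters and $t$ such operations has Vapnik–Chervonenkis dimension $O(t^2P^2)$ [16, Thm. 8.14]. Hence $\operatorname{vc}\le CP^4$, and the worst case requires
$$P\ge c\,\lambda^{-n(n+1)/8}\delta^{-n/4},$$
for any depth and any size of the weights.

**Remark 1.** By Proposition 1(i), $\mathbb P_{\rm RA}$ extended by $g$ is $C/\lambda$-Lipschitz. Jackson's theorem therefore approximates it uniformly within $\delta$ at degree $O(1/(\lambda\delta))$. In the worst case, certifying the probability needs a degree larger than this by a factor of order $\lambda^{-(n-1)/2}$.

## VI. Conclusion

We determined the worst-case degree in the converse theorem of [1] for $n\ge2$, fixed sets and normalized Lipschitz coefficients. For small ellipticity constant $\lambda$ and margin $\delta$, it has exact order $\lambda^{-(n+1)/2}/\delta$. Neither rational functions nor other linear templates reduce the order of the number of parameters.

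Several questions remain open. Theorem 1 does not bound SOS multipliers, and its constant depends on $\Lambda$. The drifts in Theorem 2 have unrestricted degree, so drifts of fixed degree may admit smaller certificates. We also do not know whether the lower bounds for $k\ge2$ and for neural networks are sharp.

## Appendix

*Proof of Lemma 4.* We multiply a Jackson kernel by an exponentially decaying window. For odd $J\ge3$, let
$$f_J(\theta)=\frac{\sin J\theta}{J\sin\theta}=\frac1J\sum_{|i|\le(J-1)/2}\cos2i\theta.$$
This is a polynomial of degree $J-1$ in $\sin\theta$. For $|\theta|\le\pi/2$ and an absolute constant $c_*>0$,
$$f_J\ge1-\frac{J^2\theta^2}2,\qquad|f_J|\le\frac\pi{2J|\theta|},\qquad|f_J|\le e^{-c_*\min\{J^2\theta^2,1\}}.$$
The first two bounds are immediate. For $J|\theta|\le1$, the third follows from the cosine sum. It extends to all $\theta$ because $f_J$ is nonnegative and decreasing on $[0,\pi/J]$, and $|f_J|\le1/2$ beyond that interval.

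Let $J_1$ and $J_2$ be the least odd integers above $3/h$ and $3/\sqrt\lambda$. Let $q$ be the least integer with $2c_*q\ge\max\{1,\kappa_1\rho\}/\lambda$. With $t=\rho\sin\theta$, define
$$K_1(t)=Z^{-1}f_{J_1}(\theta)^4f_{J_2}(\theta)^{2q},$$
where $Z$ normalizes the integral over $[-\rho,\rho]$ to one. This is a nonnegative polynomial of degree at most $C(h^{-1}+\lambda^{-3/2})$. Since $qJ_2^2\le C\lambda^{-2}\le Ch^{-2}$, both factors are at least $1/2$ for $|\theta|\le ch$. Hence $Z\ge ch$.

If $J_2|\theta|\ge1$, then $f_{J_2}^{2q}\le e^{-\kappa_1\rho/\lambda}$. Otherwise, $f_{J_2}^{2q}\le e^{-\theta^2/\lambda^2}$. In both cases $f_{J_2}^{2q}\le Ce^{-\kappa_1|t|/\lambda}$, so
$$e^{\kappa_1|t|/\lambda}K_1(t)\le Ch^{-1}\min\{1,(h/|t|)^4\}\qquad\text{for }|t|\le\rho.$$
The right side has integral at most $C$ and first absolute moment at most $Ch$. Since $|z|\le\sum_i|z_i|$, the product $K(z)=\prod_iK_1(z_i)$ has the required properties. ∎
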